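# A Square-Root Threshold for Demixing Sines and Spikes When Almost All Sensors Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex program that separates $K$ off-grid spectral lines from row-sparse outliers using $L$ snapshots of $N$ sensors. Its known guarantees allow only a vanishing fraction of failed sensors, and simulations show that the benefit of extra snapshots levels off. We determine how many sensors have to work. For well-separated frequencies and $K\le N^{1-\eta}$, the worst-case threshold is asymptotic to $\sqrt{KN\chi(K)(1+\chi(N/K))}$, where $\chi(\nu)\ge1$ solves $L(\chi-1-\log\chi)=\log\nu$. Equispaced frequencies attain it. Random frequencies with $K\le N^{1/4}$ avoid the factor $\chi(K)$. Once $L\gg\log N$, the threshold is $\sqrt{2KN}$ for every well-separated spectrum, and no number of snapshots lowers it further.

## 1. Introduction

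Line spectral estimation asks for the frequencies of a few sinusoids from finitely many samples. In array processing the samples come from $N$ sensors and the frequencies encode directions of arrival. Reading the array at $L$ instants gives multiple measurement vectors (MMVs).

Besides the periodogram and subspace methods, one can minimize the total variation (TV) norm over a continuum of frequencies [1, 2]. For MMVs with randomly missing sensors, order $\max\{\log^2N,\ K\log K\,(1+L^{-1}\log N)\}$ sensors suffice to recover $K$ lines [3].

A failed sensor is worse than a missing one, because it keeps reporting and carries no label. Fernandez-Granda et al. [4] showed that an added $\ell_1$ penalty corrects order $N/\log^2N$ failures when $L=1$. Maskan, Daei and Kahaei [5] extended the program to MMVs. Their bound improves with $L$, to order $N/\log N$ at best. In simulations they observed that snapshots raise the number of tolerable failures only up to a point. We ask where that point is.

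The closest results concern other models. For Gaussian matrices, nearly dense errors can be corrected [6], and Foygel and Mackey [7] proved that $m$ clean measurements suffice once $m^2/N$ exceeds a multiple of the signal's complexity. Sharp transitions are known for randomly rotated bases [8]. For on-grid frequencies and $L=1$, the condition of Nguyen and Tran [9, Theorem 2] has the form $m\gtrsim\sqrt{KN}\log N$; see also [10]. Off the grid, Hankel completion tolerates a constant fraction of outliers for up to about $\sqrt N$ lines [11]. These results suggest a square-root law, but none locates the threshold for Fourier atoms.

In this work the threshold of the program in [5] is found with its exact constant, together with an asymptotically optimal regularization parameter. It turns out to depend on the arithmetic structure of the frequencies, and snapshots remove this dependence. The proof uses the interpolation approach of [1, 2] and a fresh batch of samples as in the golfing scheme [12]. It also stops a random sum when it reaches a constraint, an idea familiar from discrepancy theory [13].

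Section 2 gives the model, Section 3 the theorem, and Section 4 the dual certificate. Section 5 proves the theorem and Section 6 concludes. The auxiliary lemmas are proved in Section 7.

**Notation.** We write $e(x)=\exp(2\pi\sqrt{-1}\,x)$, and $|f|_\circ$ for the distance from $f$ to $\mathbb Z$. The symbol $|\cdot|$ denotes Euclidean norm, cardinality or Lebesgue measure, and $\|\cdot\|$ is the operator norm. For an array $h=(h_j)$ with entries in $\mathbb C^L$, put $\|h\|_2^2=\sum|h_j|^2$ and $\|h\|_\infty=\max|h_j|$. Scalar matrices act on arrays snapshot by snapshot, and $\mathbf 1_{\mathcal S}$ zeroes the entries outside $\mathcal S$. "Whp" means with probability tending to one.

## 2. Problem Formulation

Let $N=2n+1$ and $\mathcal N=\{-n,\dots,n\}$. Sensor $j$ reports
$$y_j=\sum_{k=1}^K a_k\,e(jf_k)+z_j\in\mathbb C^L .\tag{1}$$
The support is $\mathbb T=\{f_1,\dots,f_K\}$, and the spectrum is $G=\sum_ka_k\delta_{f_k}$.

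Each sensor works independently with probability $p=m/N$. Let $\mathcal W$ be the set of working sensors and $\Omega$ its complement. The outlier array $Z=(z_j)$ vanishes on $\mathcal W$.

We write $a_k=|a_k|b_k$ and, for $j\in\Omega$, $z_j=|z_j|r_j$. The magnitudes are arbitrary positive numbers. The directions $b_k$ and $r_j$ (defined for all $j\in\mathcal N$) are uniform on the unit sphere of $\mathbb C^L$. They are independent of each other, of $\mathcal W$ and of $\mathbb T$. This is the direction model used in [3] and in the proof in [5].

## 3. Total Variation Norm Minimization

The program of [5] is
$$\min_{\tilde G,\tilde Z}\ \|\tilde G\|_{\rm gTV}+\lambda\sum_j|\tilde z_j|\quad\text{s.t.}\quad \int e(jf)\,\tilde G(df)+\tilde z_j=y_j\quad(j\in\mathcal N),\tag{2}$$
where $\|\cdot\|_{\rm gTV}$ is the total variation of a $\mathbb C^L$-valued measure. The minimum separation is $\Delta=\min_{k\ne l}|f_k-f_l|_\circ$.

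**Definition 1** (Peak factor). Let $J(x)=x-1-\log x$. For $\nu\ge1$, $\chi(\nu)$ is the solution $x\ge1$ of $LJ(x)=\log\nu$. Put
$$m_-=\sqrt{KN\,(1+\chi(N/K))},\qquad m_+=\sqrt{\chi(K)}\;m_- .$$

**Theorem 1.** *Fix $\eta,\epsilon\in(0,1)$. Let $N\to\infty$ with $K\le N^{1-\eta}$ and $KL\to\infty$, and put*
$$\lambda_*=\Big((1+\epsilon/5)\sqrt{N\chi(N/K)}\Big)^{-1}.$$
*In (i)–(iii), $\mathbb T$ is deterministic and $\Delta\ge(\log N)^2/N$.*

*(i) If $m\ge(1+\epsilon)m_+$, then whp $(G,Z)$ is the unique solution of (2) with $\lambda=\lambda_*$.*

*(ii) If $m\le(1-\epsilon)m_-$, then whp there is no $\lambda>0$ for which $(G,Z)$ solves (2).*

*(iii) If $f_k=k/K$, the conclusion of (ii) holds for all $m\le(1-\epsilon)m_+$.*

*(iv) If the $f_k$ are i.i.d. uniform and $K\le N^{1/4}$, the conclusion of (i) holds whenever $m\ge(1+\epsilon)m_-$ and $L(m/m_-)^2\to\infty$.*

**Remark.** The threshold of every separated spectrum lies between $m_-$ and $m_+$, and equispaced frequencies attain $m_+$. The random frequencies in (iv) are separated whp, so (ii) applies to them. They attain $m_-$ when $L\to\infty$, and its order when $L$ is bounded. The asymptotics are as follows.

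| Snapshots | $m_-$ | $m_+$ |
|---|---|---|
| $L\ll\log K$ | $\sqrt{KN\log(N/K)/L}$ | $L^{-1}\sqrt{KN\log K\,\log(N/K)}$ |
| $L\gg\log K$ | $\sqrt{KN(1+\chi(N/K))}$ | same |
| $L\gg\log N$ | $\sqrt{2KN}$ | same |

Thus the number of tolerable failures levels off at $N-(1+o(1))\sqrt{2KN}$. The first row includes the single-snapshot program of [4]. By Proposition 3 below, the choice $\lambda=1/\sqrt N$ of [4, 5] cannot reach the threshold when $L=O(\log N)$. Unlike the results of [4, 5], Theorem 1 is asymptotic, and its separation condition is stronger by a logarithmic factor.

## 4. Dual Problem

For an array $h$ put $\hat h(f)=N^{-1/2}\sum_jh_je(-jf)$. Let $t=1/(\lambda\sqrt N)$. A *certificate at level $t$* is an array $\gamma$ such that
$$\gamma_j=r_j\ \ (j\in\Omega),\qquad|\gamma_j|\le1\ \ (j\in\mathcal W),\qquad\hat\gamma(f_k)=tb_k,\qquad\|\hat\gamma\|_\infty\le t.\tag{3}$$
The following lemma is standard; compare [5, Lemma 1].

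**Lemma 1.** *(a) If $(G,Z)$ solves (2), a certificate exists.*

*(b) Suppose that a certificate has $|\gamma_j|<1$ on $\mathcal W$ and $|\hat\gamma|<t$ off $\mathbb T$, and that $(e(jf_k))_{j\in\mathcal W,\,k\le K}$ has rank $K$. Then $(G,Z)$ is the unique solution, even if some magnitudes $|z_j|$, $j\in\Omega$, are zero.*

*Proof.* (a) Minimizing over $\tilde G$ with fixed samples turns (2) into the minimization of a sum of two norms on a finite-dimensional space. At a minimizer their subdifferentials share an element $\lambda\gamma$. The subgradient conditions are (3).

(b) For any feasible pair,
$$\lambda\,\mathrm{Re}\sum_j\langle\gamma_j,y_j\rangle=t^{-1}\mathrm{Re}\int\langle\hat\gamma,d\tilde G\rangle+\lambda\,\mathrm{Re}\sum_j\langle\gamma_j,\tilde z_j\rangle\le\|\tilde G\|_{\rm gTV}+\lambda\sum_j|\tilde z_j|,$$
with equality at $(G,Z)$. Equality forces $\tilde G$ to be supported on $\mathbb T$ and $\tilde Z$ on $\Omega$. The samples of $\tilde G-G$ then vanish on $\mathcal W$, so $\tilde G=G$. ∎

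A certificate remains one when $\Omega$ shrinks. By coupling, it therefore suffices to prove each part of Theorem 1 at the extreme value of $m$.

## 5. Proof of Theorem 1

Put $\kappa=\epsilon/10$ and $R=\hat r$. Constants $C,c>0$ depend only on $\eta$ and $\epsilon$. We pass to subsequences freely when distinguishing cases.

### 5.1 Preliminaries

From Definition 1 and the identity $J(\theta x)=\theta J(x)+J(\theta)+(\theta-1)\log x$,
$$1+\tfrac{\log\nu}L\le\chi(\nu)\le2\big(1+\tfrac{\log\nu}L\big),\qquad J(\theta x)\ge\theta J(x)+J(\theta)\quad(\theta,x\ge1).\tag{4}$$
Bernstein's polynomial inequality gives $\|\hat h'\|_\infty\le\pi N\|\hat h\|_\infty$. Hence $\|\hat h\|_\infty$ is at most twice the maximum over $10N$ equispaced points.

Let $\omega_j=j/\sqrt{n(n+1)/3}$, so that $N^{-1}\sum\omega_j^2=1$ and $|\omega_j|\le\sqrt3$. The operator $\partial\hat h=\widehat{\omega h}$ is a constant multiple of $d/df$. Define the $2K\times N$ matrix $A$ by
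$$(Ah)_{k,\iota}=\partial^\iota\hat h(f_k),\qquad\iota\in\{0,1\}.$$
Its columns have norm at most $2\sqrt{K/N}$. The entries of $D=AA^H$ are $d_{\iota+\iota'}(f_k-f_{k'})$, where $d_\iota(f)=N^{-1}\sum_j\omega_j^\iota e(-jf)$.

Summation by parts gives $|d_\iota(f)|\le C/(N|f|_\circ)$. If $f_k$ is the point of $\mathbb T$ nearest to $f$, separation therefore yields
$$\sum_{k'\ne k}|d_\iota(f-f_{k'})|\le C/\log N.\tag{5}$$
Since $d_0(0)=d_2(0)=1$ and $d_1(0)=0$, the absolute row and column sums of $D-I$ and $D^{-1}-I$ are $O(1/\log N)$.

Let $\mathcal L=A^HD^{-1}$, so that $A\mathcal L=I$. Its entries are $N^{-1/2}(\omega_j^\iota e(jf_k)+o(1))$. With $f_k$ nearest to $f$,
$$\widehat{\mathcal Lv}(f)=v_{k,0}\,d_0(f-f_k)+v_{k,1}\,d_1(f-f_k)+O(\|v\|_\infty/\log N).\tag{6}$$
Moreover,
$$\|\mathcal Lv\|_\infty\le C\sqrt{K/N}\,\|v\|_2,\qquad\|\widehat{\mathcal Lv}\|_\infty\le2\|v\|_2.\tag{7}$$

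We use two forms of Bernstein's inequality for independent centered $X_i$ of norm at most $B$. For Hermitian $q\times q$ matrices with $\|\sum\mathbb EX_i^2\|\le V$, the norm of $\sum X_i$ exceeds $x$ with probability at most $2q\exp(-x^2/(2V+2Bx/3))$ [14]. For vectors with $\sum\mathbb E|X_i|^2\le V$, the same bound holds with $q=1$ [15].

Suppose that $\mathcal S$ contains each sensor independently with probability $p'\ge c\sqrt{K/N}$. Applying the matrix form with $B,V\le CK/(Np')\le CN^{-\eta/2}$, we get whp
$$|\mathcal S|=(1+o(1))p'N,\qquad\|p'^{-1}A\mathbf 1_{\mathcal S}A^H-I\|=o(1).\tag{8}$$

Call $X\in\mathbb C^L$ *$\Sigma$-subgaussian* if $\mathbb Ee^{2\mathrm{Re}\langle X,z\rangle}\le e^{z^H\Sigma z}$ for all $z$. Say that it has *scale $s$* if one can take $\Sigma=s^2I/L$. The next lemma follows [3, Lemma 4] and [16].

**Lemma 2.** *(a) For independent uniform unit vectors $\zeta_j$ and fixed $L\times L$ matrices $T_j$, the sum $\sum T_j\zeta_j$ is $L^{-1}\sum T_jT_j^H$-subgaussian. For fixed matrices $B_{k,\iota}$ and $\mathcal S\subset\mathcal N$, the sum $\sum B_{k,\iota}(A\mathbf 1_{\mathcal S}r)_{k,\iota}$ is $\|D\|L^{-1}\sum B_{k,\iota}B_{k,\iota}^H$-subgaussian.*

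*(b) If $X$ is $\Sigma$-subgaussian, then $\mathbb P(|X|^2>2\,\mathrm{tr}\,\Sigma+2x\|\Sigma\|)\le e^{-x}$.*

*(c) If $X$ has scale $s$ and $\theta\ge1$, then $\mathbb P(|X|^2>\theta s^2\chi(\nu))\le\nu^{-\theta}e^{-LJ(\theta)}$.*

### 5.2 Parts (i) and (iv)

We may take $m=(1+\epsilon)\Lambda m_-$, where $1\le\Lambda\le\sqrt{\chi(K)}$ and $L\Lambda^2\to\infty$. In part (i), $\Lambda=\sqrt{\chi(K)}$. Put
$$\tau=(1+\kappa)\sqrt{\chi(N/K)},\qquad t=(1+2\kappa)\sqrt{\chi(N/K)},\qquad\sigma^2=K(1+t^2)/N.$$
This $t$ corresponds to $\lambda_*$. By (4),
$$Lt^2\ge\eta\log N,\qquad t^2\le C\log N,\qquad\sqrt{K/N}\le p\le C\sqrt{K/N}\log N.$$
By Lemma 2(b), a vector $X$ of scale $s$ therefore satisfies
$$\mathbb P(|X|>Cst)\le N^{-5}.\tag{9}$$

Fix a small $\delta>0$, to be chosen last. The constants $C,c$ do not depend on $\delta$, but $o(\cdot)$ terms may. Let $P_k=b_kb_k^H$ and $\rho(f)=\min\{1,N\min_k|f-f_k|_\circ\}$.

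We first construct a small correction spread over all sensors, and then move it to the working ones.

**Proposition 1.** *Whp there is an array $g$, depending only on $(\mathbb T,b,r)$, with $\|g\|_\infty\le(1+2\kappa)\Lambda\sigma$ and such that $Q=R+\hat g$ satisfies*
$$Q(f_k)=tb_k,\qquad P_k\partial Q(f_k)=0,\qquad|Q(f)|^2\le t^2\big(1-c\rho(f)^2+C\delta\big)\ \ \text{for all }f.\tag{10}$$

*Proof.* Let $M=\lceil\log N\rceil$ and $\mathcal G=\mathbb T\cup\{l/(NM):0\le l<NM\}$. Say that $f$ is *near* $f_k$ if $|f-f_k|_\circ\le1/(\delta N)$. Call a polynomial $S$ *good at* $f\in\mathcal G$ if

- (G1) $|S(f)|\le\tau$,

and, in case $f$ is near some $f_k$, with $d=d_0(f-f_k)$,

- (G2) $|S(f)-dS(f_k)|\le\tau\sqrt{1-d^2}$,
- (G3) $|P_kS(f)|+|P_kS(f_k)|+|P_k\partial S(f_k)|\le\delta t$.

Given an array $\xi$, put $X=R-\hat\xi$ and define interpolation data $v$ by $v_k=(tb_k-X(f_k),\,-P_k\partial X(f_k))$. Then $v=v^{(1)}+v^{(2)}+v^{(3)}$, where
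$$v^{(1)}_k=(tb_k-R(f_k),\,0),\quad v^{(2)}_k=(0,\,-P_k\partial R(f_k)),\quad v^{(3)}_k=(\hat\xi(f_k),\,P_k\partial\hat\xi(f_k)).$$
Three lemmas control these terms.

**Lemma 3.** *Whp there is $\xi$ such that $\|X\|_\infty\le Ct$, $X$ satisfies (G1)–(G3) on all of $\mathcal G$ up to a uniform additive error $o(t)$, and $\|\xi\|_\infty+\|\mathcal Lv^{(3)}\|_\infty=o(\sigma)$.*

**Lemma 4.** *Whp $\|\mathcal Lv^{(2)}\|_\infty=o(\Lambda\sigma)$.*

**Lemma 5.** *Whp there is an array $h$ with*
$$\|h\|_\infty\le(1+\kappa+o(1))\Lambda\sigma,\qquad\|Ah-v^{(1)}\|_2=o(t),\qquad\|\hat h-\widehat{\mathcal Lv^{(1)}}\|_\infty\le C\delta t.$$

Take $g=h+\mathcal L(v-Ah)-\xi$. The lemmas and (7) give the bound on $\|g\|_\infty$. Since $A(g+\xi)=v$, both interpolation conditions in (10) hold.

The lemmas and (7) also give $Q=X+\widehat{\mathcal Lv}+O(\delta t)$. We have $\|v\|_\infty\le Ct$, and $|v_{k,1}|\le2\delta t$ by (G3). So (6) gives, with $f_k$ nearest to $f$ and $d=d_0(f-f_k)$,
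$$Q(f)=td\,b_k+\big(X(f)-dX(f_k)\big)+O(\delta t).$$

Let $f\in\mathcal G$. If $f$ is near $f_k$, (G2) and (G3) give
$$|Q(f)|^2\le t^2d^2+\tau^2(1-d^2)+C\delta t^2.$$
Otherwise $|d|\le C\delta$, and (G1) gives the same inequality. Now $t^2-\tau^2\ge ct^2$ and $1-d^2\ge c\rho(f)^2$, so the last part of (10) holds on $\mathcal G$. It extends to all $f$, because $\|Q'\|_\infty\le CNt$ and $\mathcal G$ has mesh at most $1/(NM)$. ∎

**Proposition 2.** *Whp there is $\gamma$ with $\gamma_j=r_j$ on $\Omega$, $|\gamma_j|<1$ on $\mathcal W$, $A\gamma=A(r+g)$ and $\|\hat\gamma-Q\|_\infty=o(1)$.*

*Proof.* Write $\mathcal W=\mathcal W_1\cup\mathcal W_2$ with independent Bernoulli sets of parameters $p_1$ and $p_2=\kappa p$. Then $p_1\ge(1-\kappa)p$. Set $g=0$ if Proposition 1 fails. Since $\kappa\le1/10$, we always have
$$\|g\|_\infty\le\frac{(1+2\kappa)^2}{1+10\kappa}\,p\le(1-\kappa)p_1.$$
Let $D_2=p_2^{-1}A\mathbf 1_{\mathcal W_2}A^H$, which is invertible whp by (8). Define
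$$x=(p_1^{-1}\mathbf 1_{\mathcal W_1}-I)g-\mathbf 1_{\mathcal W}r,\qquad u=-p_2^{-1}\mathbf 1_{\mathcal W_2}A^HD_2^{-1}Ax,$$
$$\gamma=r+g+x+u=\mathbf 1_\Omega r+p_1^{-1}\mathbf 1_{\mathcal W_1}g+u.$$
Then $Au=-Ax$. It remains to show that $\|u\|_\infty$, $\|\hat x\|_\infty$ and $\|\hat u\|_\infty$ are $o(1)$.

Each of $u_j$, $\hat x(f)$ and $\hat u(f)$ has the form $\sum_lw_lx_l$, with scalar weights determined by $\mathcal W_2$ and $\mathbb T$. When (8) holds for $\mathcal W_2$, we have $\|w\|_2\le C$ and $\|w\|_\infty\le C\sqrt{K/N}$. When it also holds for $\mathcal W$, we have $\|\mathbf 1_{\mathcal W}w\|_2\le C\sqrt p$.

These bounds are clear for $\hat x(f)$. In the other two cases they follow because $w=A^T\beta$ with $\|\beta\|_2\le C$. For $u_j$ this uses $\sqrt{K/N}\le Cp_2$. For $\hat u(f)$ it uses $\|A\mathbf 1_{\mathcal W_2}\|\sqrt{|\mathcal W_2|/N}\le Cp_2$.

Condition on everything except $\mathcal W_1$. The vector Bernstein inequality bounds the contribution of the first term of $x$ by $C(\sqrt{p\log N}+\sqrt{K/N}\log N)$. Conditioning instead on $\mathcal W_1,\mathcal W_2$, (9) bounds the contribution of the second term by $Ct\sqrt p$. Both bounds are $o(1)$ and fail with probability $O(N^{-5})$. A union bound over $j$ and $10N$ frequencies finishes the proof. ∎

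Thus $\hat\gamma$ satisfies (10) too. Put $\Phi(z)=|\hat\gamma(f_k+z/N)|^2/t^2$. Then $\Phi(0)=1$, $\Phi'(0)=0$ and $|\Phi'''|\le C_3$, and $\Phi(z)\le1-cz^2+C\delta$ for $|z|\le1$.

Let $z_0=\min\{1,c/(2C_3)\}$ and choose $\delta$ with $C\delta\le cz_0^2/4$. Taylor's formula at $z_0$ gives $\Phi''(0)/2\le-2c/3$. Applying it again gives $\Phi(z)\le1-cz^2/2$ for $|z|\le z_0$. Where $\rho(f)\ge z_0$, (10) gives $|\hat\gamma(f)|<t$ directly.

The rank condition follows from (8). Lemma 1(b) now proves (i) and (iv). ∎

### 5.3 Parts (ii) and (iii)

**Lemma 6.** *Let $U$ have $\ell$ orthonormal rows, with entries of modulus at most $\ell^{-c_0}$ for a fixed $c_0>0$. Let $V=U\zeta$, where $\zeta$ is an array of independent uniform unit vectors. If $\nu\le\ell$ and $\nu\to\infty$, then whp*
$$\sum_l\Big(|V_l|-(1-\kappa)\sqrt{\chi(\nu)}\Big)_+^2\ge c\,\ell\,\nu^{-1+\kappa/4}.$$

Put $t_0=(1-\kappa)\sqrt{\chi(N/K)}$.

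**Proposition 3.** *If $m\le\sqrt{KN}(\log N)^2$, then whp there is no certificate at any level $t\le t_0$.*

*Proof.* For $0\le l<N$ let $u_l=(1-t_0/|R(l/N)|)_+R(l/N)$. Lemma 6 for the Fourier matrix, with $\nu=N/K$, gives $\|u\|_2^2\ge cK(N/K)^{\kappa/4}$ whp.

Let $\check u$ be the unitary inverse Fourier transform of $u$. For a certificate with $t\le t_0$, the array $r-\gamma$ is supported on $\mathcal W$. Hence
$$\|u\|_2^2\le\sum_l\mathrm{Re}\langle R(l/N)-\hat\gamma(l/N),u_l\rangle\le2\sum_{j\in\mathcal W}|\check u_j|.$$
The array $u$ is independent of $\mathcal W$, so the last sum has conditional mean at most $p\sqrt N\|u\|_2$. By Markov's inequality, whp the display forces $\|u\|_2\le2\sqrt K(\log N)^3$. This contradicts the lower bound. ∎

*Proof of (ii).* Take $m=(1-\epsilon)m_-$ and let $\alpha_k=\widehat{\mathbf 1_\Omega r}(f_k)$. By (8), every certificate satisfies
$$\sum_k|tb_k-\alpha_k|^2\le\|A\mathbf 1_{\mathcal W}\|^2|\mathcal W|\le(1+o(1))\,m^2/N.$$

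Condition on $\mathcal W$. The inner products $\langle r_j,r_{j'}\rangle$, $j\ne j'$, are centered and uncorrelated, with second moment $1/L$. So $\sum|\alpha_k|^2$ has mean $K|\Omega|/N$ and variance at most $C\|D\|_F^2/L\le CK/L$. Also $\mathbb E|\sum\langle b_k,\alpha_k\rangle|^2\le K/L$.

Since $KL\to\infty$, whp the left side above equals $(1+o(1))K(1+t^2)$, uniformly in $t$. Proposition 3 gives $t>t_0$, and so $m\ge(1-\kappa-o(1))m_-$. This is a contradiction, and Lemma 1(a) proves (ii). ∎

*Proof of (iii).* If $K$ is bounded, then $L\to\infty$ and $\chi(K)\to1$, so (ii) applies. Assume $K\to\infty$ and take $m=(1-\epsilon)m_+$.

By Chernoff's bound, whp every residue class modulo $K$ contains $(1+o(1))m/K$ working sensors. Condition on such a set $\mathcal W$ and put
$$\beta_l=K^{-1/2}\sum_kb_k\,e(lk/K),\qquad\alpha_l=\sqrt{K/N}\sum_{j\in\Omega,\ j\equiv l}r_j.$$
Fourier inversion of $\hat\gamma(k/K)=tb_k$ gives $t\beta_l-\alpha_l=\sqrt{K/N}\sum_{j\in\mathcal W,\,j\equiv l}\gamma_j$. A certificate at level $t$ therefore forces
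$$\Xi(t):=\max_l|t\beta_l-\alpha_l|\le(1+o(1))\,m/\sqrt{KN}.\tag{11}$$

The coefficient rows of the $K$ vectors $t_0\beta_l-\alpha_l$ are orthogonal, with squared norms $t_0^2+1+o(1)$. After normalization their entries are at most $K^{-\eta/3}$. Lemma 6 with $\ell=\nu=K$ gives whp
$$\Xi(t_0)\ge(1-\kappa-o(1))\sqrt{\chi(K)(1+t_0^2)}.$$

By Lemma 2(c) and a union bound, whp $\Xi(0)\le(1+\kappa)\sqrt{\chi(K)}$. This is less than $\Xi(t_0)$, because $t_0\ge1-\kappa\ge0.9$. Since $\Xi$ is convex, $\Xi(t)\ge\Xi(t_0)$ for all $t\ge t_0$. Proposition 3 and (11) now give $m\ge((1-\kappa)^2-o(1))m_+$, a contradiction. ∎

## 6. Conclusion and Future Work

The number of working sensors required by the MMV demixing program was determined asymptotically. With few snapshots it depends on the arithmetic structure of the spectrum. With many snapshots it equals $\sqrt{2KN}$ for every separated spectrum.

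Two cases remain open. For random frequencies and bounded $L$, Theorem 1 gives only the order of the threshold. The Gaussian bounds of [7] suggest the value $m_-\sqrt L\,\Gamma(L)/\Gamma(L+\frac12)$, which we have not proved. The threshold at separations of order $1/N$ is also not covered.

## 7. Proofs

### 7.1 Proof of Lemma 2

For a uniform unit vector $\zeta$, phase invariance gives
$$\mathbb Ee^{2\mathrm{Re}\langle\zeta,z\rangle}=\sum_{i\ge0}\frac{|z|^{2i}}{i!\,L(L+1)\cdots(L+i-1)}\le e^{|z|^2/L}.$$
Independence gives the first claim of (a). For the second, take $T_j=\sum A_{(k,\iota),j}B_{k,\iota}$ and note that $\sum_j|T_j^Hz|^2\le\|D\|\sum|B_{k,\iota}^Hz|^2$.

Averaging the subgaussian inequality over $z\sim\mathcal{CN}(0,\vartheta I)$ gives $\mathbb Ee^{\vartheta|X|^2}\le\det(I-\vartheta\Sigma)^{-1}$. Markov's inequality with $\vartheta=1/(2\|\Sigma\|)$ gives (b). With $\vartheta=(1-1/x)L/s^2$ it gives $\mathbb P(|X|^2>xs^2)\le e^{-LJ(x)}$, and (c) follows from (4). ∎

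### 7.2 Proof of Lemma 3

Split $\mathcal N$ into consecutive blocks $\mathcal N_1,\dots,\mathcal N_M$ whose sizes differ by at most one. Put $R_a=\widehat{\mathbf 1_{\mathcal N_a}r}$, $S_a=R_1+\dots+R_a$ and $S_0=0$. By (9), whp
$$\max_a\|S_a\|_\infty\le Ct,\qquad\max_a\|R_a\|_\infty\le Ct/\sqrt M.\tag{12}$$

**Bound on the bad set.** The vector $S_a(f)$ has scale $1$, and $S_a(f)-dS_a(f_k)$ has scale $\sqrt{1-d^2}$. By Lemma 2(c), each of (G1) and (G2) fails with probability at most $(K/N)^{1+\kappa}$.

Given $b$, each vector in (G3) is $P_k/L$-subgaussian. By Lemma 2(b) and $Lt^2\ge\eta\log N$, (G3) fails with probability at most $CN^{-c\delta^2}$.

Only $O(KM/\delta)$ points of $\mathcal G$ are near $\mathbb T$. So the expected number of pairs $(a,f)$ with $S_a$ not good at $f$ is at most
$$CM^2K\big(N^{-\eta\kappa}+\delta^{-1}N^{-c\delta^2}\big).$$
Whp there are therefore at most $KN^{-2c_1}$ such pairs, for some $c_1=c_1(\eta,\epsilon,\delta)>0$.

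For a frequency $\phi$, let $a(\phi)$ be the first $a\le M-1$ such that $S_a$ is not good at some point of $\mathcal G$ within distance $M^2/N$ of $\phi$. If there is none, put $a(\phi)=M-1$.

For $2\le a\le M-1$, the set $E_a=\{\phi:a(\phi)<a\}$ is determined by $b$ and the blocks before $a$. Whp all these sets have measure at most $\mu:=(K/N)N^{-c_1}$.

**The stopped polynomial.** Let $F$ be the Fejér kernel of degree $\lfloor N/M\rfloor$. It is nonnegative, and
$$\int F=1,\qquad\int|F'|\le CN/M,\qquad\int_{|x|_\circ>M^2/N}F\le C/M.$$
Put $\psi_a=F*1_{E_a}$, and define $\xi$ by $\hat\xi=\sum_{a=2}^{M-1}\psi_aR_a$. This polynomial has degree at most $n$, because the first and last blocks are omitted. Then
$$X(f)=R_M(f)+\int F(f-\phi)\,S_{a(\phi)}(f)\,d\phi,$$
so $\|X\|_\infty\le Ct$.

Fix $f\in\mathcal G$ and consider the polynomial
$$X_f(\cdot)=\int_{|\phi-f|_\circ\le M^2/N}F(f-\phi)\,S_{a(\phi)-1}(\cdot)\,d\phi.$$
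The polynomials that are good at $f$ form a convex set containing $0$. This set contains every $S_{a(\phi)-1}$ in the integral, so $X_f$ is good at $f$.

On the interval of radius $1/(\delta N)$ around $f$, both $X-X_f$ and $\partial(X-X_f)$ are $o(t)$. Indeed, by (12):

- dropping $R_M$ and $R_{a(\phi)}$ costs $O(t/\sqrt M)$;
- recentering $F$ at $f$ costs $O(t/(\delta M))$;
- truncating the integral and differentiating $F$ each cost $O(t/M)$.

Hence $X$ satisfies (G1)–(G3) up to $o(t)$.

**Bound on the coefficients.** Condition on $b$ and the blocks before $a$, and suppose $|E_a|\le\mu$. Then $\int\psi_a^2\le\int\psi_a\le\mu$.

The contribution of block $a$ to $\xi_j$ is a combination of the $r_l$, $l\in\mathcal N_a$, weighted by distinct Fourier coefficients of $\psi_a$. By Parseval's identity it has scale $\sqrt\mu$.

By the product rule, its contribution to $(\mathcal Lv^{(3)})_j$ has the second form in Lemma 2(a), with
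$$\|B_{k,\iota}\|\le CN^{-1/2}\big(|\psi_a(f_k)|+|\partial\psi_a(f_k)|\big).$$
Writing $\psi_a=\hat w$, we get $\sum\|B_{k,\iota}\|^2\le CN^{-1}\|Aw\|_2^2\le C\int\psi_a^2$. So this contribution has scale $C\sqrt\mu$.

By (9) and a union bound over $a$ and $j$, whp
$$\|\xi\|_\infty+\|\mathcal Lv^{(3)}\|_\infty\le CMt\sqrt\mu=o(\sigma).\qquad∎$$

### 7.3 Proof of Lemma 4

First suppose $K\le\sqrt{\log N}$. Then $\mathbb E\|v^{(2)}\|_2^2=K/L=o(t^2)$, and (7) gives the claim.

Now suppose $K>\sqrt{\log N}$. For a unit vector $x\in\mathbb C^K$, the sum $\sum x_kb_k$ has scale $1$. Lemma 2(b) and a $\frac12$-net of size $25^K$ give $\|\sum P_k\|\le C(1+K/L)$ whp.

Given $b$, Lemma 2(a) shows that $(\mathcal Lv^{(2)})_j$ is $\frac C{NL}\sum P_k$-subgaussian. By Lemma 2(b), whp
$$\|\mathcal Lv^{(2)}\|_\infty^2\le\frac C{NL}\Big(K+\big(1+\tfrac KL\big)\log N\Big)\le C\sigma^2\Big(\frac1{\log N}+\frac1K+\frac1L\Big).$$
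This is $o(\Lambda^2\sigma^2)$, because $K\to\infty$ and $L\Lambda^2\to\infty$. ∎

### 7.4 Proof of Lemma 5

Put $\varrho=(1+\kappa)\Lambda\sigma$.

**Case 1: $\chi(K)\le(1+\kappa)\Lambda^2$.** This case includes part (i). By Lemma 2(a), each entry of $u=\mathcal Lv^{(1)}$ has scale $(1+o(1))\sigma$. Let $h_j$ be the projection of $u_j$ onto the ball of radius $\varrho$.

Put $\theta=1+\kappa/2$. Integrating the tail bound in Lemma 2(c) gives
$$\mathbb E\|u-h\|_2^2\le\sum_j\mathbb E(|u_j|^2-\varrho^2)_+\le C(1+t^2)\,\chi(K)\,K^{1-\theta}e^{-LJ(\theta)}.$$
This is $o(t^2)$, since $\chi(K)\le2(1+\log K)$ and $KL\to\infty$. All three claims follow.

**Case 2: $\chi(K)>(1+\kappa)\Lambda^2$.** We are then in part (iv), with $L\le C\log K$ and $K\to\infty$. Condition on $r$, assuming that $\|R\|_\infty\le Ct$ and $\|N^{-1}\sum r_jr_j^H\|\le2/L$. Both hold whp, the second because $\mathbb E\|N^{-1}\sum r_jr_j^H-I/L\|_F^2\le1/N$.

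The pairs $(f_k,b_k)$ are i.i.d. Put $w_k=tb_k-R(f_k)$ and $V_{jk}=N^{-1/2}w_ke(jf_k)$. Then
$$|w_k|\le Ct,\qquad\mathbb E|w_k|^2=1+t^2,\qquad\mathbb EV_{jk}=-\frac{r_j}N,\qquad\mathbb E|\langle V_{jk},z\rangle|^2\le\frac{Ct^2|z|^2}{NL}.$$

We add the sources one at a time, setting $h_j^{(0)}=0$ and $h_j^{(k)}=h_j^{(k-1)}+H_{jk}V_{jk}$. Sensor $j$ is *active* at step $k$ if $|h_j^{(i)}|\le\varrho$ for all $i<k$. If more than $\delta N$ sensors are inactive, we abort and set all remaining weights to zero.

Otherwise we take $H_{jk}=0$ on inactive sensors and $H_{jk}=\alpha_k+\beta_k\omega_j$ on active ones, where
$$N^{-1}\sum_jH_{jk}=1,\qquad\sum_j\omega_jH_{jk}=0.$$
The matrix of this $2\times2$ system is $I+O(\delta)$, so $H_{jk}=1+O(\delta)$ on active sensors. These weights depend only on the earlier sources. The final array $h=h^{(K)}$ satisfies $\|h\|_\infty\le\varrho+Ct/\sqrt N=(1+o(1))\varrho$.

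*Whp there is no abort.* We have
$$|h_j^{(k)}|^2=\sum_{i\le k}H_{ji}^2|V_{ji}|^2+2\sum_{i\le k}H_{ji}\,\mathrm{Re}\langle h_j^{(i-1)},V_{ji}\rangle.$$
For small $\delta$, the law of large numbers for $|w_k|^2/t^2$ shows that whp the first sum is at most $(1+\kappa)\sigma^2$ for all $j$ and $k$. Deactivation then requires the second term to exceed $\kappa\varrho^2/2$.

Its conditional means total at most $CK\varrho/N=o(\varrho^2)$. Its martingale part has variance at most $C\varrho^2\sigma^2/L$. By Kolmogorov's maximal inequality, it exceeds $\kappa\varrho^2/2$ with probability at most $C/(L\Lambda^2)=o(1)$. Markov's inequality for the number of inactive sensors proves the claim.

*Interpolation error.* Put $\Psi_k(x)=N^{-1}\sum_jH_{jk}e(-jx)$, so that $\hat h(f)=\sum_kw_k\Psi_k(f-f_k)$. Without an abort, $\Psi_k(0)=1$ and $\partial\Psi_k(0)=0$. In all cases $\int|\partial^\iota\Psi_k|^2\le C/N$.

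For $l\ne k$, the later of $f_k,f_l$ is uniform and independent of both $\Psi_k$ and the earlier one. Hence $\mathbb E|\partial^\iota\Psi_k(f_l-f_k)|^2\le C/N$. By Cauchy–Schwarz, the expectation of $\|Ah-v^{(1)}\|_2^2$ over the event of no abort is at most $Ct^2K^3/N=o(t^2)$.

*Uniform error.* Before an abort, $\|\Psi_k-d_0\|_\infty\le C_1\delta$. For fixed $f$, put $Y_k=|(\Psi_k-d_0)(f-f_k)|/(C_1\delta)$ before an abort, and $Y_k=0$ afterwards. Then $0\le Y_k\le1$, and its conditional mean is at most $C/(\delta\sqrt N)$.

Since $K\le N^{1/4}$,
$$\mathbb E\,N^{\frac14\sum_kY_k}\le\exp\!\big(CKN^{1/4}/(\delta\sqrt N)\big)\le e^{C/\delta}.$$
Thus $\mathbb P(\sum Y_k\ge8)\le e^{C/\delta}N^{-2}$. A union bound over $10N$ frequencies gives whp
$$\Big\|\hat h-\sum_kw_kd_0(\cdot-f_k)\Big\|_\infty\le C\delta t.$$
The frequencies are separated whp. By (5) and (6), the subtracted polynomial then equals $\widehat{\mathcal Lv^{(1)}}+o(t)$. ∎

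### 7.5 Proof of Lemma 6

Put $s=(1-\kappa)\sqrt{\chi(\nu)}$, and let $\Upsilon\sim\mathcal{CN}(0,I/L)$.

**Gaussian tail.** We claim that $\mathbb P(|\Upsilon|^2\ge x)\ge c\nu^{-1+\kappa/4}$ for $x=(1-\kappa/2)\chi(\nu)$.

If $x\le1$, the probability is bounded below uniformly in $L$. Suppose $x>1$. Then $L\le C\log\nu$ and $x\le C\log\nu$, and (4) gives $LJ(x)\le(1-\kappa/2)\log\nu$. Since $L|\Upsilon|^2$ has a Gamma distribution,
$$\mathbb P(|\Upsilon|^2\ge x)\ge e^{-Lx}\frac{(Lx)^{L-1}}{(L-1)!}\ge\frac{e^{-LJ(x)}}{ex\sqrt L}\ge c\,\nu^{-1+\kappa/4}.$$

**Comparison.** We use Lindeberg's replacement method with a relative error. Let $\varphi$ be smooth and nondecreasing, equal to $-1$ below $s+\kappa/4$ and to $0$ above $s+\kappa/2$, with its first four derivatives bounded by $C$. Put $\Theta(y)=\ell^{\,2\varphi(|y|)}$.

Since $s\ge1/2$, the first four derivatives of $\varphi(|y|)$ are bounded independently of $L$. Therefore
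$$\|\nabla^4\Theta(y+z)\|\le C(\log\ell)^4e^{C|z|\log\ell}\,\Theta(y).$$
A uniform unit vector $\zeta_i$ and $\Upsilon$ have the same moments up to order three. For $|a|\le\ell^{-c_0}$, Taylor's formula gives
$$|\mathbb E\Theta(y+a\zeta_i)-\mathbb E\Theta(y+a\Upsilon)|\le C|a|^4(\log\ell)^4\,\Theta(y),\qquad\mathbb E\Theta(y+a\Upsilon)\ge\Theta(y)/2.$$

Replace the summands of $V_l$ by Gaussians one at a time. Since $\sum_i|U_{li}|^4\le\ell^{-2c_0}$, we obtain $\mathbb E\Theta(V_l)=(1+o(1))\mathbb E\Theta(\Upsilon)$. As $(s+\kappa/2)^2\le x$,
$$\mathbb P(|V_l|>s+\kappa/4)\ge\tfrac12\mathbb P(|\Upsilon|^2\ge x)-\ell^{-2}\ge c\,\nu^{-1+\kappa/4}.$$

**Concentration.** Let $\Phi^2=\sum_l(|V_l|-s)_+^2$. We have shown that $\mathbb E\Phi^2\ge c\ell\nu^{-1+\kappa/4}\to\infty$.

The quantity $\Phi$ is the distance from $U\zeta$ to a convex set, so it is convex and $1$-Lipschitz in $\zeta$. Let $\Phi_i$ be its value when $\zeta_i$ is resampled. Convexity gives $\Phi-\Phi_i\le2|\nabla_i\Phi|$. The Efron–Stein inequality [17, Theorem 3.1] then yields
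$$\mathrm{Var}\,\Phi\le\sum_i\mathbb E(\Phi-\Phi_i)_+^2\le4.$$
By Chebyshev's inequality, whp $\Phi^2\ge\frac12\mathbb E\Phi^2$. ∎

## References

[1] E. J. Candès, C. Fernandez-Granda, Towards a mathematical theory of super-resolution, Comm. Pure Appl. Math. 67 (2014).

[2] G. Tang, B. N. Bhaskar, P. Shah, B. Recht, Compressed sensing off the grid, IEEE Trans. Inf. Theory 59 (2013).

[3] Z. Yang, J. Tang, Y. C. Eldar, L. Xie, On the sample complexity of multichannel frequency estimation via convex optimization, arXiv:1712.05674.

[4] C. Fernandez-Granda, G. Tang, X. Wang, L. Zheng, Demixing sines and spikes: robust spectral super-resolution in the presence of outliers, arXiv:1609.02247.

[5] H. Maskan, S. Daei, M. H. Kahaei, Demixing sines and spikes using multiple measurement vectors, arXiv:2004.00259.

[6] J. Wright, Y. Ma, Dense error correction via $\ell_1$-minimization, arXiv:0809.0199.

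[7] R. Foygel, L. Mackey, Corrupted sensing: novel guarantees for separating structured signals, arXiv:1305.2524.

[8] D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, arXiv:1303.6672.

[9] N. H. Nguyen, T. D. Tran, Exact recoverability from dense corrupted observations via $\ell_1$ minimization, arXiv:1102.1227.

[10] X. Li, Compressed sensing and matrix completion with constant proportion of corruptions, arXiv:1104.1041.

[11] Y. Chen, Y. Chi, Robust spectral compressed sensing via structured matrix completion, arXiv:1304.8126.

[12] D. Gross, Recovering low-rank matrices from few coefficients in any basis, IEEE Trans. Inf. Theory 57 (2011).

[13] S. Lovett, R. Meka, Constructive discrepancy minimization by walking on the edges, SIAM J. Comput. 44 (2015).

[14] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).

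[15] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994).

[16] D. Hsu, S. M. Kakade, T. Zhang, A tail inequality for quadratic forms of subgaussian random vectors, Electron. Commun. Probab. 17 (2012).

[17] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.
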